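\documentclass{article}
\title{A Short Proof of Lohr's Bounds for Unequal Division}
\author{Claude}
\date{Autonomous unpublished manuscript}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem*{remark}{Remark}

\begin{document}
\maketitle

\section{Introduction}
Alice and Bob own a cake in the ratio $(a:b)$, where $a$ and $b$ are coprime positive integers. Each must receive their share as measured by their own tastes. Write $f(a,b)$ for the number of cuts that the best deterministic protocol needs in the worst case, when pieces already cut may be evaluated for free. We give a short proof of Lohr's bounds \cite{lohr}:
\begin{enumerate}
\item[(1)] $f(a,b)\ge \lg(1+\lg(a+b))$ for every such ratio;
\item[(2)] $f(a,b)\le 1+\lg\lg(a+b)$ for infinitely many of them.
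\end{enumerate}

The cut-near-halves protocol \cite{rw} handles any ratio with $\lceil\lg(a+b)\rceil$ cuts. Bound (2) comes from an easy construction of Lohr's, which we keep. The difficulty lies in (1). Lohr reduces to protocols that give away a piece after every cut, and then analyzes three ways of combining ratios. That a piece must be given away is asserted there without proof.

The closest work to ours is by Brandl and Mackenzie \cite{bm}, who treat this reduction as a restriction and prove that the lower bound survives without it. They also cover more people and more general knives, which we do not, and they show that irrational shares admit no bounded protocol. Their method extends to every stage of a protocol an index of difficulty: the number of miniature replicas of the cake needed to solve the problem without queries. (Our comparison rests on their overview of the method, not on the details of their proof.)

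Our proof of (1) also applies to protocols that keep all pieces in play, and our parameter $H$ has a role like that of their index. It needs no normal form, no operations on ratios and no replicas, and it has no cases according to who cuts or which piece is cut. Alice values cake by length. Before each cut, we redraw the graph of Bob's valuation by joining finitely many points, and this one graph copes with every possible next cut.

The only lemma is borrowed from logic and is proved below in a few lines. It is the back-and-forth step for real addition with order, which goes back to Ferrante and Rackoff \cite{fr}; see \cite{kozen} for a textbook account. Our contribution is to notice that the map it produces can serve as Bob's valuation.

\section{Definitions}
The cake is $[0,1]$, and $\lg$ is the logarithm to base $2$. A \emph{valuation} is a continuous nondecreasing function $F$ on $[0,1]$ with $F(0)=0$ and $F(1)=1$. It gives $[s,t]$ the value $F(t)-F(s)$, and values add over nonoverlapping intervals. Alice and Bob each have a private valuation and answer questions according to it.

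\begin{definition}
A \emph{protocol} starts with marks at $0$ and $1$. A \emph{piece} is any union of intervals between marks. The protocol takes steps of two kinds, each chosen deterministically from the earlier answers.
\begin{itemize}
\item An \emph{evaluation} asks a person for the value of a piece.
\item A \emph{cut} adds one mark $t$. Either a person is given a piece $P$ and marks the least $t$ for which $P\cap[0,t]$ has a prescribed value, or the protocol names $t$ itself.
\end{itemize}
After finitely many steps, Alice receives a piece and Bob receives the rest.
\end{definition}

\begin{definition}
A share $\alpha\in(0,1)$ is \emph{achievable with $n$ cuts} if some protocol, for all valuations, makes at most $n$ cuts and gives Alice value at least $\alpha$ and Bob value at least $1-\alpha$. The least such $n$ for $\alpha=\frac{a}{a+b}$ is $f(a,b)$.
\end{definition}

\begin{definition}
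Let $H$ be a positive integer. Vectors $x,y\in\mathbb R^m$ are \emph{$H$-alike} if $c\cdot x$ and $c\cdot y$ have the same sign (positive, zero or negative) for every integer vector $c$ with entries in $[-H,H]$.
\end{definition}

\section{Analysis of $(a,b)$-Divisions}
\subsection{A One-Cut Example}
Here is why one cut cannot achieve $\alpha=\frac13$. Let Alice value cake by length, put $\beta=\frac25$, and let the graph of Bob's valuation be the broken line through
\[
(0,0),\qquad(\alpha,\beta),\qquad(1-\alpha,1-\beta),\qquad(1,1).
\]
After one cut, any piece that satisfies Alice contains $[0,\frac13]$ or $[\frac23,1]$. Bob values each of these at $\frac25$, so he is left with at most $\frac35<\frac23$.

For $\alpha=\frac12$ and $\beta>\alpha$ there is no such graph, because the relation $2\alpha-1=0$ puts the two middle points on a vertical line. We will see that integer relations with small coefficients are the only obstacle to this construction, however many cuts are allowed.

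\subsection{Foundation}
\begin{lemma}\label{dots}
Suppose that $x,y\in\mathbb R^m$ are $2H^2$-alike. Then there is a strictly increasing, continuous, piecewise linear $F:\mathbb R\to\mathbb R$, with $F(0)=0$ and $F(x_i)=y_i$ for all $i$, such that $(x,t)$ and $(y,F(t))$ are $H$-alike for every real $t$.
\end{lemma}
\begin{proof}
Plot the finitely many points
\[
\Bigl(\frac{c\cdot x}{k},\ \frac{c\cdot y}{k}\Bigr),
\]
where $k\ne0$ and the entries of $c$ are integers in $[-H,H]$, as is $k$. The difference of the points given by $(c,k)$ and $(c',k')$ is
\[
\frac{1}{kk'}\,(d\cdot x,\ d\cdot y),\qquad\text{where } d=k'c-kc'.
\]
The entries of $d$ lie in $[-2H^2,2H^2]$, so the two coordinates of this difference have the same sign. Joining the points from left to right, and continuing with slope $1$ at both ends, therefore gives the graph of a strictly increasing function $F$. The points include $(0,0)$ and every $(x_i,y_i)$.

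It remains to compare the signs of $kt-c\cdot x$ and $kF(t)-c\cdot y$ for integer coefficients in $[-H,H]$. If $k=0$, they agree by hypothesis. Otherwise put $u=c\cdot x/k$. The two numbers are then $k(t-u)$ and $k(F(t)-F(u))$, whose signs agree because $F$ is strictly increasing.
\end{proof}

\subsection{Bounds on $f(a,b)$}
We begin with Lohr's construction, written in terms of shares.

\begin{theorem}\label{upper}
Let $\alpha_1=\frac12$ and $\alpha_{n+1}=\alpha_n(1-\alpha_n)$. Then $\alpha_n$ is achievable with $n$ cuts, and its denominator in lowest terms is $2^{2^{n-1}}$.
\end{theorem}
\begin{proof}
If $\alpha_n=p/q$ with $p$ odd and $q\ge2$ a power of two, then $\alpha_{n+1}=p(q-p)/q^2$ again has an odd numerator. This gives the denominators.

Cut-and-choose achieves $\alpha_1$. Suppose that $\alpha_n$ is achievable with $n$ cuts. By exchanging roles, so is $1-\alpha_n$. Have Alice cut the cake into two intervals worth $\alpha_n$ and $1-\alpha_n$ to her. Bob values one of them, $P$, no more than she does. Let $\gamma$ be her value of $P$ and $w\le\gamma$ his. Give Bob the other interval, and use $n$ cuts to divide $P$ with shares $1-\gamma$ for Alice and $\gamma$ for Bob. (If $w=0$, just give $P$ to Alice.) Alice receives at least $\gamma(1-\gamma)=\alpha_{n+1}$, and Bob loses at most $w(1-\gamma)\le\alpha_{n+1}$.
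\end{proof}

\begin{corollary}\label{ratios}
For every $M$ there are coprime $a,b>M$ with $f(a,b)\le1+\lg\lg(a+b)$.
\end{corollary}
\begin{proof}
Write $\alpha_n=a_n/(a_n+b_n)$ in lowest terms, so that $f(a_n,b_n)\le n=1+\lg\lg(a_n+b_n)$. Every $\alpha_n$ is at most $\frac12$, so $b_n\to\infty$ and $b_{n+1}\ge a_{n+1}=a_nb_n\ge b_n$.
\end{proof}

\begin{theorem}\label{lower}
If $\alpha\in(0,1)$ is achievable with $n$ cuts, then $\alpha$ is rational and its denominator in lowest terms is at most $2^{2^n-1}$.
\end{theorem}
\begin{proof}
Put $H_j=2^{2^j-1}$, so that $H_0=1$ and $H_{j+1}=2H_j^2$. Suppose that the conclusion fails. Then $c_1+c_2\alpha\ne0$ for each of the finitely many nonzero integer pairs $(c_1,c_2)$ with entries in $[-H_n,H_n]$. So we can fix $\beta\in(\alpha,1)$ close enough to $\alpha$ that $(1,\alpha)$ and $(1,\beta)$ are $H_n$-alike.

Take a protocol achieving $\alpha$, padded with useless cuts so that it always makes exactly $n$. Let Alice value cake by length. We claim that for each $j=0,\dots,n$, Bob has a strictly increasing valuation $F$ for which the first $j$ cuts $t_1,\dots,t_j$ make the vectors
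\[
x=(1,\alpha,t_1,\dots,t_j)\qquad\text{and}\qquad y=(1,\beta,F(t_1),\dots,F(t_j))
\]
$H_{n-j}$-alike.

\textbf{Base case}: For $j=0$, any strictly increasing valuation will do.

\textbf{Inductive step}: Given $F$ for some $j<n$, apply Lemma~\ref{dots} to $x$ and $y$ with $H=H_{n-j-1}$. It gives a strictly increasing $G$ that agrees with $F$ at $0,1,t_1,\dots,t_j$. Rerun the protocol with $G$ as Bob's valuation. Every piece bounded by these marks keeps its value, and under a strictly increasing valuation the part cut off a piece is determined by its value. So the run is unchanged through the $j$th cut. Wherever the next cut $t_{j+1}$ falls, the lemma says that $(x,t_{j+1})$ and $(y,G(t_{j+1}))$ are $H_{n-j-1}$-alike. This proves the claim.

Now take $j=n$, so that $x$ and $y$ are $1$-alike. Write Alice's final piece as a union of intervals $[l_i,r_i]$ whose endpoints are distinct marks. The numbers
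\[
\sum_i(r_i-l_i)-\alpha\qquad\text{and}\qquad\sum_i\bigl(F(r_i)-F(l_i)\bigr)-\beta
\]
are $c\cdot x$ and $c\cdot y$ for one vector $c$ with entries in $\{-1,0,1\}$. The first is nonnegative because Alice receives her share, so the second is nonnegative too. Thus Bob values Alice's piece at $\beta$ or more, and his own at no more than $1-\beta<1-\alpha$. This is a contradiction.
\end{proof}

\begin{corollary}
For all coprime positive integers $a,b$, we have $f(a,b)\ge\lg(1+\lg(a+b))$.
\end{corollary}
\begin{proof}
The fraction $\frac{a}{a+b}$ is in lowest terms, so $a+b\le2^{2^{f(a,b)}-1}$ by Theorem~\ref{lower}.
\end{proof}

For the ratios in the proof of Corollary~\ref{ratios}, this lower bound is $\lg(1+2^{n-1})>n-1$. Hence $f(a_n,b_n)=n$ exactly.

\begin{remark}
Allowing free evaluations only of pieces already cut does not weaken the result. If arbitrary intervals could be evaluated for free and without limit, (1) would be false, since three cuts would achieve every $\alpha=\frac a{a+b}$. Alice cuts off an interval $[0,t]$ worth $\alpha$ to her, and keeps it unless Bob values it above $\alpha$. If he does, view the cake as a circle made of $a+b$ arcs of equal value to Alice, the first $a$ of which form $[0,t]$. Bob's values for the $a+b$ blocks of $a$ consecutive arcs average $\alpha$, so he values some block below $\alpha$. Enlarging it slightly gives an arc with rational endpoints that is worth at least $\alpha$ to Alice and less than $\alpha$ to Bob. A search by evaluations finds such an arc, and two more cuts remove it for Alice.
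\end{remark}

\end{document}
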